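# A short proof of Hössjer's expansion for iterated varying bandwidth density estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** Hössjer (1996) expanded a general class of iterated, clipped varying bandwidth estimators of a univariate density into a leading bias term, a centred i.i.d. sum and two remainders. We give a short proof of his main theorem under his conditions. Thus the bandwidths have a common order $h$, with $1/h$ and $nh$ growing at least like powers of $n$. The density, the compactly supported kernel and the bandwidth functionals are sufficiently smooth, and the density is positive near the compact interval considered. Both remainders turn out to be Taylor remainders of functions of finitely many real variables, and the only probabilistic tool is Bernstein's inequality for binomial variables. The proof also gives explicit orders for the two remainders.

*Mathematics Subject Classifications:* 62G07, 62G20

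## 1 Introduction

Let $X_1,\dots,X_n$ be independent real observations with distribution $F$, density $f$ and empirical distribution $F_n$. With $K_b(v)=K(v/b)/b$, the ordinary kernel estimator is
$$\hat f_1(x)=\frac1n\sum_{i=1}^nK_{h_1}(x-X_i).$$
It can serve as the pilot for an estimator whose bandwidth varies with location, which can in turn serve as a pilot. This leads to
$$\hat f_k(x)=\frac1{nh_k}\sum_{i=1}^n\chi\big(Q_k(x,X_i;\xi\circ\hat f_{k-1})\big)\,K\!\left(\frac{(x-X_i)\,\chi\big(P_k(x,X_i;\xi\circ\hat f_{k-1})\big)}{h_k}\right)\tag{1.1}$$
for $k=2,\dots,t$. The functions $\xi$ and $\chi$ clip small values, and the functionals have the form
$$P_k(x,z;g)=\sum_{l=0}^{q_k}P_{kl}(x,z;g)(z-x)^l,\qquad Q_k(x,z;g)=\sum_{l=0}^{q_k}Q_{kl}(x,z;g)(z-x)^l,\tag{1.2}$$
where the $l$th coefficients involve at most $l$ derivatives of $g$. For instance, $P_k=Q_k=g(z)^{1/2}$ is the square root law of Abramson (1982). The choice $P_k=(z-x)^{-1}\int_x^zg$, $Q_k=g(x)$ gives the transformation estimator of Ruppert and Cline (1994), and $P_k=1$, $Q_k=g(x)/g(z)$ gives the estimator of Jones et al. (1995).

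Hössjer (1996, Theorem 5.1) established, under the conditions listed in Sect. 4, the expansion
$$\hat f_k=f+b_k+W_k+r_k+R_k.\tag{1.3}$$
The bias term $b_k$ and the centred sum $W_k$ are given by recursions, and the remainders are uniformly small on a compact interval. His proof carries nine estimates through an induction on $k$. It splits $R_k$ into seven parts and $r_k$ into eight, and it uses moment bounds for degenerate $U$-statistics in the manner of Hall and Marron (1988). Later work on two-step square root law estimators, which allows other bandwidths and partly other dimensions, also relies on $U$-statistics or $U$-processes (Giné and Sang 2010, 2013; Nakarmi and Sang 2017). We know of no other proof of the general theorem.

Our proof never splits a remainder. For $R_k$, we rescale around $x$ and run the iteration with $F_n$ replaced by a measure depending linearly on two real parameters. Three parameter values give the constant density $f(x)$, the true distribution and the sample. Integration against this measure preserves bounds on the joint derivatives in location and parameters, so Taylor's formula bounds $R_k$. For $r_k$, we show that the non-random part of $\hat f_k$ is smooth in the bandwidths up to zero, with Taylor polynomial $f+b_k$.

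Several ingredients are old. Differentiating a statistic along $F_n-F$ is the method of von Mises (1947). Stute (1982) controlled density estimators through the local oscillation of $F_n-F$. The coefficient formula in Lemma B.1 is due to Hall (1990). The substitution in its proof, with an auxiliary smooth parameter, is that of McKay (1993), as presented by Giné and Sang (2013, Proposition 1). It costs one derivative, which we recover by an integration by parts. Lemma A.1(b) corresponds to (D.2) and (D.4) of Hössjer (1996). Everything we need from these sources is proved below.

Sections 2 and 3 recall Hössjer's definitions of the terms in (1.3). Section 4 states the theorem, and Sect. 5 comments on the scope of the method. The proofs are in the appendices.

Positive constants $C,c$ may vary between occurrences but never depend on $n$, the point $x$ or the sample. We take $n$ larger than a non-random threshold. For a function on a compact box, $\|g\|_N$ is the largest supremum norm of its partial derivatives of total order at most $N$. For $N\ge1$, the class $\mathcal B^N$ consists of the $C^{N-1}$ functions whose derivatives of order $N-1$ are Lipschitz; derivatives of order $N$ are then taken almost everywhere. This class contains the functions with $N$ bounded derivatives and is stable under products and compositions.

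To prove a bound in $\mathcal B^N$ we may work with smooth functions. Indeed, dilation and mollification approximate any $g\in\mathcal B^N$ in $C^{N-1}$ by smooth functions, without increasing $\|g\|_N$ or decreasing $\inf g$. Conversely, bounds on $\|\cdot\|_N$ pass to pointwise limits, by the Arzelà–Ascoli theorem.

## 2 Bias order and leading bias term

Put $\alpha_k(x,z)=P_k(x,z;f)$, $\beta_k(x,z)=Q_k(x,z;f)$ and $\mu_j=\int v^jK(v)\,dv$. Define
$$\gamma_{kj}(x;g)=\frac{\mu_j}{j!}\,\partial_z^j\left[\frac{Q_k(x,z;g)f(z)}{P_k(x,z;g)^{j+1}}\right]_{z=x},\qquad\gamma_{kj}(x)=\gamma_{kj}(x;f).\tag{2.1}$$
These vanish for odd $j$, since $K$ will be symmetric. The $\gamma_{kj}(x)$ are the bias coefficients of the ideal estimator, whose pilot is $f$. Its bias order $m(k)\le\infty$ is the least $j>0$ such that $\gamma_{kj}(x)\ne0$ for some smooth density $f$ and some $x$ with $f(x)>0$. Let
$$s(1)=2,\qquad s(k)=\min\{m(k),\,s(k-1)+2\}.$$

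The non-random part of $\hat f_k$ is defined by $f_{b1}=K_{h_1}*f$ and
$$f_{bk}(x)=\frac1{h_k}\int_{|z-x|\le C_2h}Q_k(x,z;f_{b,k-1})\,K\!\left(\frac{(x-z)P_k(x,z;f_{b,k-1})}{h_k}\right)f(z)\,dz,\tag{2.2}$$
with $C_2$ as in Sect. 4.

Write $dP_k(x,z;g)(\eta)=\partial_\tau P_k(x,z;g+\tau\eta)|_{\tau=0}$ for the Gateaux derivative, a linear functional of $\eta$, and similarly for $Q_k$. The leading bias terms are
$$b_1=\tfrac12\mu_2f''h_1^2,\qquad b_k=\gamma_{k,s(k)}h_k^{s(k)}+b_k^{\rm ad}.\tag{2.3}$$
Here $b_k^{\rm ad}=0$ if $s(k)=s(k-1)$, while for $s(k)=s(k-1)+2$,
$$b_k^{\rm ad}(x)=\frac{\mu_2h_k^2}2\,\partial_z^2\left[\frac{dQ_k(x,z;f)(b_{k-1})f(z)}{\alpha_k(x,z)^3}-\frac{3\,dP_k(x,z;f)(b_{k-1})\beta_k(x,z)f(z)}{\alpha_k(x,z)^4}\right]_{z=x}.\tag{2.4}$$
Condition (iii) below leaves only these two cases. By induction, $b_k(x)$ is a homogeneous polynomial of degree $s(k)$ in $\mathbf h_k=(h_1,\dots,h_k)$. The first remainder is $r_k=f_{bk}-f-b_k$.

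## 3 Effective kernels and leading stochastic term

Fix $x$. Let $f_x$ be the constant function with value $f(x)$, and put $a_1=1$, $a_k=\alpha_k(x,x)$ and $\check K(v)=vK'(v)$. Define linear operators
$$(\mathcal A_k\eta)(x')=\frac{f(x)}{h_k}\int\left[dP_k(x',z;f_x)(\eta)\,\check K\!\left(\frac{(x'-z)a_k}{h_k}\right)+dQ_k(x',z;f_x)(\eta)\,K\!\left(\frac{(x'-z)a_k}{h_k}\right)\right]dz.$$
In this notation the recursion (4.6), (4.8) of Hössjer (1996) reads
$$\bar L_1(\cdot,u)=K_{h_1}(\cdot-u),\qquad\bar L_k(\cdot,u)=K_{h_k/a_k}(\cdot-u)+\mathcal A_k\bar L_{k-1}(\cdot,u).\tag{3.1}$$
The effective kernel is $L_k(x,u)=\bar L_k(x,u)$. The leading stochastic term and the second remainder are
$$W_k(x)=\int L_k(x,u)\,d(F_n-F)(u),\qquad R_k=\hat f_k-f_{bk}-W_k.$$

## 4 Regularity conditions and main result

Let $\Omega$ be a compact interval, $\Omega^\delta$ its closed $\delta$-neighbourhood, and $J_k=q_{k+1}+\dots+q_t$. We keep Hössjer's numbering of the conditions.

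(i) $C_0\le h_k/h\le C_0^{-1}$ for all $k$, where $h=h(n)$ and $0<C_0\le1$.

(ii) $hn^{\varepsilon_0}\to0$ and $hn^{1-\varepsilon_0}\to\infty$ for some $\varepsilon_0>0$.

(iii) $s(1)\le\dots\le s(t)$.

(iv) On $\Omega^{\delta_0}$, for some $\delta_0>0$, the density has $s(t)+1+J_1$ bounded derivatives and infimum $\underline f>0$.

(v) $K$ is a symmetric probability density on $\mathbb R$ that vanishes outside $[-C_1,C_1]$ and has $2+J_1$ bounded derivatives.

(vi) $P_k(x,z;g)$ and $Q_k(x,z;g)$ involve $g$ and its derivatives only on the segment $[x,z]$. Moreover, $P_k(x,x;g)=U_k(g(x))$, with $U_k$ positive and non-decreasing on $(0,\infty)$. Put $\underline\alpha=\min_{k\ge2}U_k(\underline f)$.

(vii) $\xi$ is non-decreasing and has $J_1$ bounded derivatives. Also $\xi\ge\xi_0$, and $\xi(v)=v$ for $v\ge\xi_1$, where $0<\xi_0<\xi_1<\underline f$.

(viii) The same holds for $\chi$, with constants $0<\chi_0<\chi_1<\underline\alpha$.

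(ix) $P_k(x,x;g)=Q_k(x,x;g)$.

(x) Let $S_l$ be $P_{kl}$ or $Q_{kl}$, and let $g(\cdot,\theta)$ depend on a finite-dimensional parameter $\theta\in\Theta$. For $\Xi\subset\mathbb R^2$, let $\Xi^*$ be the union of the segments $[x,z]$ with $(x,z)\in\Xi$. If $g\ge c>0$ on $\Xi^*\times\Theta$, then
$$\sup_{\Xi\times\Theta}\big|\partial_x^i\partial_z^j\partial_\theta^{\mathbf d}S_l(x,z;g(\cdot,\theta))\big|\le C\sum\prod_\nu\sup_{\Xi^*\times\Theta}\big|\partial_x^{i_\nu}\partial_\theta^{\mathbf d_\nu}g\big|,\tag{4.1}$$
the derivative on the left existing when those on the right do. The sum is over the finitely many sequences $(i_\nu,\mathbf d_\nu)$ that have at most one zero term and satisfy $\sum i_\nu=l+i+j$ and $\sum\mathbf d_\nu=\mathbf d$. The constant depends only on $c$, $S_l$ and the orders of differentiation.

Put $C_2=C_1/(C_0\chi_0)$. By (i) and (v),
$$K\big((x-z)a/h_k\big)=0\quad\text{if } a\ge\chi_0\text{ and }|x-z|\ge C_2h.\tag{4.2}$$

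**Theorem 4.1** *Assume* (i)–(x). *For $k=1,\dots,t$, the expansion* (1.3) *holds with*
$$\sup_{x\in\Omega}|r_k(x)|=O(h^{s(k)+1})\tag{4.3}$$
*and, for every $p>0$,*
$$\Big\|\sup_{x\in\Omega}|R_k(x)|\Big\|_{L^p}=O\left(\frac{(\log n)^2}{nh}+\frac{h\log n}{\sqrt{nh}}\right).\tag{4.4}$$

By (ii), these bounds are $o(h^{s(k)})$ and $O((nh)^{-1/2}n^{-\varepsilon})$ for every $0<\varepsilon<\varepsilon_0/2$. This is Theorem 5.1 of Hössjer (1996).

*Remark 4.1.* Three points of the original formulation need a comment.

(a) Hössjer describes $m(k)$ as the bias order of the ideal estimator, and we define it that way. His formula (2.10) uses the last vanishing even coefficient, which gives the same number in all his examples. It cannot be meant literally in general: for $P_k=Q_k=g(z)^{1/4}$ the coefficient $\gamma_{k4}$ vanishes, although the bias has order $h^2$.

(b) The number of derivatives of $K$ is printed there as $3\wedge2+\sum q_k$. We use $2+\sum q_k$, which also covers the reading $\max(3,2+\sum q_k)$. A cap of three derivatives cannot be meant, since $\hat f_2$ may involve $K^{(q_2)}$.

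(c) If $P_k$ or $Q_k$ takes negative values, (1.1) requires $\chi$ to be defined there too, and (viii) refers to that larger domain.

## 5 Outlook

Independence enters only through Lemma C.1, which bounds the increments of $F_n-F$. The event in that lemma, and all constants in the proof, depend on the bandwidths only through $h$ and $C_0$. Hence the suprema in (4.3) and (4.4) may also be taken over all bandwidths allowed by (i), with outer expectation if needed.

The argument does use that the data are one-dimensional and that the bandwidths are comparable. We do not treat the variant with a last bandwidth of smaller order (Hössjer 1996, Theorem 7.1).

## Appendix A

### Consequences of condition (x)

Let $S$ be $P_k$ or $Q_k$, with coefficients $S_l$, and put $q=q_k$. For $g$ defined on a compact interval $I$, write $S(g)$ for the function $S(\cdot,\cdot\,;g)$ on $I^2$.

**Lemma A.1** (a) *If $g\equiv c>0$, then $S(g)\equiv U_k(c)$.*

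(b) *Let $N\ge0$. Suppose that $g$ and $g+\eta$ belong to $C^{N+q}(I)$, have norms at most $M$, and are at least $c>0$. Then*
$$\|dS(g)(\eta)\|_N\le C\|\eta\|_{N+q},\qquad\|S(g+\eta)-S(g)-dS(g)(\eta)\|_N\le C\|\eta\|_{N+q}^2.$$
*By linearity, the first bound holds for all $\eta\in C^{N+q}(I)$.*

(c) *Let $N\ge1$, let $\Theta$ be a box, and let $G\in\mathcal B^{N+q}(I\times\Theta)$ satisfy $G\ge c>0$ and $\|G\|_{N+q}\le M$. For any $x\in\mathbb R$ and $h>0$, put*
$$g_\theta(x+hy)=G(y,\theta),\qquad\tilde S(y,z,\theta)=S(x+hy,x+hz;g_\theta).$$
*Then $\tilde S\in\mathcal B^N(I^2\times\Theta)$ and $\|\tilde S\|_N\le C$.*

*The constants depend only on $S,N,c,M$, the dimension of $\Theta$ and an upper bound for the length of $I$.*

*Proof.* (a) If $l+i+j\ge1$, every product in (4.1) contains a derivative of the constant $g$. Hence $S_l=0$ for $l\ge1$, and $S_0$ is constant. Its value is given by (vi) and (ix).

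(b) Apply (4.1) to $g+\tau\eta$, $0\le\tau\le1$, with $d=1$ or $2$ derivatives in $\tau$. Every non-zero product has exactly $d$ factors coming from $\eta$, and its other factors are at most $M$. Thus $\|\partial_\tau^dS(g+\tau\eta)\|_N\le C\|\eta\|_{N+q}^d$. Taylor's formula in $\tau$ gives the claim.

(c) By approximation and (b), we may take $G$ smooth. By (1.2),
$$\tilde S=\sum_l(z-y)^l\,h^lS_l(x+hy,x+hz;g_\theta).$$
Applying $\partial_y^i\partial_z^j\partial_\theta^{\mathbf d}$ to $h^lS_l(x+hy,x+hz;g_\theta)$ gives $h^{l+i+j}$ times the derivative on the left of (4.1). Since $\sum i_\nu=l+i+j$, this power of $h$ is absorbed exactly by the factors on the right:
$$\big|h^{i_\nu}\partial_x^{i_\nu}\partial_\theta^{\mathbf d_\nu}g\big|=\big|\partial_y^{i_\nu}\partial_\theta^{\mathbf d_\nu}G\big|\le M.\qquad\square$$

## Appendix B

### Proof of (4.3)

**Lemma B.1** *Let $N\ge2$, let $\Theta$ be a box, and let $a,B\in\mathcal B^N([-\rho,\rho]\times\Theta)$ with $a\ge c>0$. For some $\lambda_0>0$, the function*
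$$\Lambda(\lambda,\theta)=\frac1\lambda\int_{-\rho}^\rho B(y,\theta)K\!\left(\frac{y\,a(y,\theta)}\lambda\right)dy$$
*extends to an element of $\mathcal B^N([0,\lambda_0]\times\Theta)$, and*
$$\partial_\lambda^j\Lambda(0,\theta)=\mu_j\,\partial_y^j\big[B/a^{j+1}\big](0,\theta),\qquad0\le j<N.$$

*Proof.* We suppress $\theta$. Only $|y|\le C_1\lambda/c$ contributes to the integral. Near $y=0$, the map $w=ya(y)$ has derivative at least $c/2$. By the inverse function theorem it has an inverse $y=Y(w)$, of class $\mathcal B^N$ jointly in $(w,\theta)$. Since $Y=w/a(Y)$,
$$\int_0^{Y(w)}B(y)\,dy=w\Psi(w),\qquad\text{where}\quad\Psi(w)=\frac1{a(Y(w))}\int_0^1B(\tau Y(w))\,d\tau .$$
Thus $\Psi\in\mathcal B^N$. For small $\lambda$, integration by parts and the substitution $ya(y)=\lambda v$ give
$$\Lambda(\lambda)=-\int vK'(v)\Psi(\lambda v)\,dv.$$
This proves the first assertion, and shows that $\Lambda^{(j)}(0)=(j+1)\mu_j\Psi^{(j)}(0)$.

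The number $\Psi^{(j)}(0)$ depends only on the derivatives of $a$ and $B$ at $0$ up to order $j$. To compute it we may therefore take $a$ and $B$ to be polynomials. As $(w\Psi)'=B(Y)Y'$, the usual residue proof of Lagrange's inversion formula gives
$$\frac{(j+1)\Psi^{(j)}(0)}{j!}=\operatorname*{Res}_{w=0}\frac{B(Y(w))Y'(w)}{w^{j+1}}=\operatorname*{Res}_{y=0}\frac{B(y)}{(ya(y))^{j+1}}=\frac1{j!}\,\partial_y^j\big[B/a^{j+1}\big](0).\qquad\square$$

Put $N_k=s(t)+1+J_k$ and $\Omega_k=\Omega^{\delta_0/2^k}$. The next lemma treats the bandwidths as free variables, and it implies (4.3).

**Lemma B.2** *There are $\lambda_k>0$ and $g_k\in\mathcal B^{N_k}(\Omega_k\times[0,\lambda_k]^k)$, not depending on $n$, such that $f_{bk}=g_k(\cdot,\mathbf h_k)$ on $\Omega_k$ for large $n$, and*
$$g_k(x,\mathbf h_k)=f(x)+b_k(x)+O(|\mathbf h_k|^{s(k)+1})\tag{B.1}$$
*uniformly on the domain of $g_k$.*

*Proof.* For $k=1$, take $g_1(x,h_1)=\int K(v)f(x+h_1v)\,dv$ and use Taylor's formula. Let $k\ge2$, assume the lemma for $k-1$, and abbreviate $g=g_{k-1}(\cdot,\mathbf h_{k-1})$, $s=s(k)$, $s'=s(k-1)$ and $q=q_k$.

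Take $\theta=(x,\mathbf h_{k-1})$ with $x\in\Omega_k$, and set
$$a(y,\theta)=P_k(x,x+y;g),\qquad B(y,\theta)=Q_k(x,x+y;g)f(x+y).$$
For small $y$ and $\mathbf h_{k-1}$, these belong to $\mathcal B^{N_k}$ by Lemma A.1(c), used without rescaling. At $y=0$, $\mathbf h_{k-1}=0$ we have $a=U_k(f(x))\ge\underline\alpha$, so $a\ge\chi_0$ nearby. Define $g_k=\Lambda(h_k,\theta)$ by Lemma B.1. By (4.2), it agrees with (2.2) for large $n$.

Taylor's formula in $h_k$ now gives
$$g_k(x,\mathbf h_k)=f(x)+\sum_{j=2}^s\gamma_{kj}(x;g)h_k^j+O(h_k^{s+1}),\tag{B.2}$$
because $\gamma_{k0}(x;g)=f(x)$ by (ix), and $\mu_1=0$. It remains to find $\gamma_{kj}(x;g)$ up to an error $O(|\mathbf h_k|^\kappa)$, where $\kappa=s+1-j$. Note that $1\le\kappa\le s'+1$.

By the induction hypothesis, $f+b_{k-1}$ is the Taylor polynomial of degree $s'$ of $g_{k-1}$ in the bandwidths. Since $j+q+\kappa\le N_{k-1}$, Taylor's formula with remainder of order $\kappa$ applies to $g_{k-1}$ and to its first $j+q$ derivatives in $x$.

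If $\kappa\le s'$, it gives $\|g-f\|_{j+q}=O(|\mathbf h_k|^\kappa)$. Lemma A.1(b) and (2.1) then yield
$$\gamma_{kj}(x;g)=\gamma_{kj}(x)+O(|\mathbf h_k|^\kappa).$$

The case $\kappa=s'+1$ occurs exactly when $j=2$ and $s=s'+2$. Then
$$\|g-f-b_{k-1}\|_{2+q}=O(|\mathbf h_k|^\kappa),\qquad\|b_{k-1}\|_{2+q}^2=O(|\mathbf h_k|^{2s'})=O(|\mathbf h_k|^\kappa).$$
By Lemma A.1(b), $P_k(g)=\alpha_k+dP_k(f)(b_{k-1})+O(|\mathbf h_k|^\kappa)$ in $C^2$, and likewise for $Q_k$. Linearizing $Q_k/P_k^3$ in (2.1) produces (2.4), so that
$$\gamma_{k2}(x;g)h_k^2=\gamma_{k2}(x)h_k^2+b_k^{\rm ad}(x)+O(|\mathbf h_k|^{s+1}).$$

Finally, $\gamma_{kj}(x)=0$ for $0<j<s$. For smooth densities this holds because $s\le m(k)$, and it extends to our $f$ by mollification and Lemma A.1(b). Thus (B.2) reduces to (B.1). $\square$

## Appendix C

### Proof of (4.4)

Put $\Delta=(nh)^{-1/2}\log n$, which tends to zero by (ii). Let $A=C_2+C_1/C_0$ and
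$$I_k=[-(t+1-k)A,\,(t+1-k)A],\qquad k=0,\dots,t.$$
For large $n$, we have $x+hI_0\subset\Omega^{\delta_0}$ for all $x\in\Omega$.

**Lemma C.1** *There is an event $\mathcal E_n$, with $\Pr(\mathcal E_n^c)\le2n^2e^{-c(\log n)^2}$, on which $|F_n(V)-F(V)|\le h\Delta$ for all intervals $V\subset\Omega^{\delta_0}$ of length at most $|I_0|h$.*

*Proof.* Divide $\Omega^{\delta_0}$ into $n$ cells of equal length. Call a union of consecutive cells a block if its length is at most $(|I_0|+1)h$. There are at most $n^2$ blocks. Each block $V$ has $F(V)\le Ch$, so Bernstein's inequality with $u=h\Delta/2$ gives
$$\Pr\big(|F_n(V)-F(V)|>u\big)\le2\exp\left(-\frac{nu^2}{2F(V)+2u/3}\right)\le2e^{-c(\log n)^2}.$$
Let $\mathcal E_n$ be the event that no block has such a deviation. Every interval in the statement lies between two blocks, the smaller possibly empty, whose $F$-measures differ by at most $C/n\le h\Delta/2$. $\square$

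Fix $x\in\Omega$ and a sample in $\mathcal E_n$. On $I_0$, define the signed measures
$$\sigma_1(dz)=\frac{f(x+hz)-f(x)}h\,dz,\qquad\sigma_2(V)=\frac{(F_n-F)(x+hV)}{h\Delta},$$
$$\pi_\theta=f(x)\,dz+\theta_1\sigma_1+\theta_2\sigma_2,\qquad\theta\in\Theta=[0,h]\times[0,\Delta].$$
Then $\pi_{(h,0)}(V)=F(x+hV)/h$ and $\pi_{(h,\Delta)}(V)=F_n(x+hV)/h$.

**Lemma C.2** *Let $N\ge1$ and $\phi\in\mathcal B^N(I_k\times I_{k-1}\times\Theta)$. Then $G(y,\theta)=\int_{I_{k-1}}\phi(y,z,\theta)\,\pi_\theta(dz)$ belongs to $\mathcal B^N$, and $\|G\|_N\le C\|\phi\|_N$.*

*Proof.* The total variation of $\pi_\theta$ is at most $C+(F_n+F)(x+hI_0)/h\le C$. By (iv) and Lemma C.1, $|\sigma_i(V)|\le C$ for all intervals $V\subset I_0$. Integration by parts therefore gives
$$\Big|\int_{I_{k-1}}\psi\,d\sigma_i\Big|\le C\|\psi\|_1,\qquad i=1,2,$$
where, as always, $\|\psi\|_1=\max(\sup|\psi|,\sup|\psi'|)$.

We may take $\phi$ smooth. Since $\pi_\theta$ is affine in $\theta$, Leibniz' rule gives, with $\mathbf e_1,\mathbf e_2$ the unit vectors,
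$$\partial_y^j\partial_\theta^{\mathbf d}G=\int\partial_y^j\partial_\theta^{\mathbf d}\phi\,d\pi_\theta+\sum_{i:\,d_i>0}d_i\int\partial_y^j\partial_\theta^{\mathbf d-\mathbf e_i}\phi\,d\sigma_i.$$
Let $j+|\mathbf d|\le N$. The first integral is at most $C\|\phi\|_N$ in absolute value. In the others, $\phi$ has been differentiated at most $N-1$ times, so the one further derivative needed to integrate against $\sigma_i$ is available. $\square$

**Lemma C.3** *On $\mathcal E_n$ we have $\sup_\Omega|R_k|\le C\Delta(h+\Delta)$.*

*Proof.* Put $c_k=h_k/h$. For $y\in I_k$ and $\theta\in\Theta$, run the iteration without clipping:
$$G_k(y,\theta)=\int_{I_{k-1}}\frac{\tilde Q_k(y,z,\theta)}{c_k}\,K\!\left(\frac{(y-z)\tilde P_k(y,z,\theta)}{c_k}\right)\pi_\theta(dz).\tag{C.1}$$
Here $\tilde P_1=\tilde Q_1=1$. For $k\ge2$, the functions $\tilde P_k,\tilde Q_k$ are formed from $G_{k-1}$ as in Lemma A.1(c). We claim that
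$$\|G_k\|_{2+J_k}\le C\tag{C.2}$$
and
$$G_k(y,(0,0))=f(x),\qquad G_k(y,(h,0))=f_{bk}(x+hy),\qquad G_k(y,(h,\Delta))=\hat f_k(x+hy).\tag{C.3}$$

For $k=1$ this follows from (v) and Lemma C.2. Suppose it holds for $k-1$. Then $G_{k-1}=f(x)+O(h+\Delta)>\xi_1$. By Lemma A.1(c), $\tilde P_k$ and $\tilde Q_k$ are bounded in $\mathcal B^{2+J_k}$. By (v), so is the integrand of (C.1), and Lemma C.2 gives (C.2).

By Lemma A.1(a), $\tilde P_k=\tilde Q_k=a_k\ge\underline\alpha$ at $\theta=0$. Both therefore exceed $\chi_1$ on all of $\Theta$. Hence clipping by $\xi$ and $\chi$ would change nothing in (C.1). By (4.2), only $|z-y|\le C_2$ contributes to (C.1), and only the corresponding observations contribute to (1.1). The three identities (C.3) now follow from $\int K=1$, (2.2) and (1.1), respectively.

Next we identify $w_k(x+hy):=\Delta\,\partial_{\theta_2}G_k(y,0)$. By (C.2),
$$G_{k-1}(\cdot,(0,\tau))=f(x)+\tau\,\partial_{\theta_2}G_{k-1}(\cdot,0)+O(\tau^2)\quad\text{in }C^{q_k}.$$
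So Lemma A.1(b) gives
$$\Delta\,\partial_{\theta_2}\tilde P_k(y,z,0)=dP_k(x+hy,x+hz;f_x)(w_{k-1}),$$
and likewise for $\tilde Q_k$. Differentiating (C.1) at $\theta=0$, where $\tilde P_k=\tilde Q_k=a_k$, we obtain
$$w_k=\int K_{h_k/a_k}(\cdot-u)\,d(F_n-F)(u)+\mathcal A_kw_{k-1},$$
with the last term absent for $k=1$.

This is the recursion (3.1) integrated against $F_n-F$. To justify exchanging $\mathcal A_k$ with the integral, note that by Lemma A.1(b) and (v),
$$\mathcal A_k:\ C^{J_{k-1}}(x+hI_{k-1})\to C^{J_k}(x+hI_k)\quad\text{has norm at most }h^{-C}.\tag{C.4}$$
Hence $u\mapsto\bar L_k(\cdot,u)$ is bounded and continuous with values in $C^{J_k}(x+hI_k)$, and bounded linear operators commute with integrals of such maps. By induction, $w_k=\int\bar L_k(\cdot,u)\,d(F_n-F)(u)$. In particular, $w_k(x)=W_k(x)$.

With $T(\theta)=G_k(0,\theta)$, we have shown that
$$R_k(x)=T(h,\Delta)-T(h,0)-\Delta\,\partial_{\theta_2}T(0,0)=\int_0^\Delta\big[\partial_{\theta_2}T(h,\tau)-\partial_{\theta_2}T(0,0)\big]\,d\tau.$$
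By (C.2), the integrand is at most $C(h+\Delta)$ in absolute value. $\square$

Outside $\mathcal E_n$, a crude bound is enough.

**Lemma C.4** *For every sample, $\sup_\Omega|R_k|\le h^{-C}$.*

*Proof.* Let $x\in\Omega$. Lemma B.2 gives $|f_{bk}(x)|\le C$. By (3.1) and (C.4), which do not involve the sample, $|W_k(x)|\le2\sup_u|L_k(x,u)|\le h^{-C}$.

We show that $\hat f_k$ and its first $J_k$ derivatives are bounded by $h^{-C}$ on $x+hI_k$. This is clear for $k=1$. If it holds for $k-1$, then by (vii) it also holds for $\xi\circ\hat f_{k-1}$, which is at least $\xi_0$. By (4.2), only observations in $x+hI_{k-1}$ contribute to (1.1) on $x+hI_k$. For these, (4.1) bounds $P_k(\cdot,X_i;\xi\circ\hat f_{k-1})$, $Q_k(\cdot,X_i;\xi\circ\hat f_{k-1})$ and their first $J_k$ derivatives by a power of $1/h$. The chain rule, (v) and (viii) complete the induction. $\square$

Lemmas C.3 and C.4 give
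$$\sup_\Omega|R_k|\le C\Delta(h+\Delta)+h^{-C}\,1_{\mathcal E_n^c}.$$
Since $h^{-1}\le n$, Lemma C.1 shows that the $L^p$ norm of the last term decreases faster than every power of $n$. This proves (4.4) and completes the proof of Theorem 4.1. $\square$
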